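# A Short Convergence Proof for Quantized Asynchronous Federated Learning with Explicit Device Mismatch

Claude

*Autonomous unpublished manuscript*

***Abstract*—Li, Gao, Liang, and Chiasserini state a non-convex convergence bound for asynchronous federated learning with quantized updates, assuming a smooth global objective, unbiased stochastic gradients with bounded moments, and bounded staleness. We give a short proof of a corrected form of this bound. The proof consists of one descent inequality and one path estimate, which handles local drift, staleness, and past quantization errors together. The correction is a single quantity $\rho$ that measures how far the scheduled devices are from representing the global objective. When $\rho=0$, we obtain the published bound over its full range of step sizes, with no larger constants. We also obtain it for smooth local objectives and unbiased device arrivals, provided that its variance parameter includes the variance of device selection. Some correction is unavoidable: two-device examples show that the published bound is false under its printed assumptions alone.**

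***Index Terms*—Federated learning, staleness, stochastic quantization, non-convex convergence.**

## I. Introduction

In asynchronous federated learning (FL), a server updates a shared model as soon as some devices have finished local training. Over wireless links, these devices also quantize their updates. The server therefore receives gradients that are noisy, rounded, and evaluated away from its current model. A convergence bound that accounts for all three effects is useful for choosing bit widths. Li *et al.* [1, Theorem 1] state such a bound and base their AQAFL method on it. This paper gives a short route to that bound and identifies a condition missing from its statement.

### A. Related Works

The closest earlier analysis is that of FedBuff by Nguyen *et al.* [2]. It treats unquantized updates with bounded gradients, draws on the perturbed-iterate method of [3], and estimates staleness and local drift separately. Toghani and Uribe [4] removed the gradient bound under uniform arrivals, using a recursion for the local drift. Ortega and Jafarkhani [5] added quantization, with an error proportional to the norm of the input, and identified its interaction with staleness. All three works assume smooth local objectives and a bound on data heterogeneity. The analyses in [4] and [5] allow unbounded gradients, and our argument does not replace them in that setting.

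It is also known that uneven participation can prevent convergence. Yang *et al.* [6] proved a heterogeneity-dependent lower bound for general arrivals, and the guarantee of Mishchenko *et al.* [7] for heterogeneous data contains a non-vanishing term. Mahran *et al.* [8] used two workers of unequal speed to show that a heterogeneity assumption is needed for a rescaled asynchronous method. Our participation examples apply this known obstruction to the statement in [1].

### B. Motivations and Contributions

The bound in [1] has no heterogeneity term, although its assumptions allow uneven participation. A proof must therefore first settle when the bound holds. Our contributions are as follows.

- Under the four assumptions of [1], with fresh mini-batches, we prove a bound containing a mismatch $\rho$. We treat an entire round as one inexact gradient step, and an entire local run as one more edge on the path of stale models. The proof needs no separate drift lemma, no recursion, no orthogonality across local steps, and no independence across devices.
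- We recover the published bound when $\rho=0$. We also recover it for smooth local objectives and unbiased arrivals when its $\sigma^2$ is read as the total variance.
- We show that the printed statement is false. Adding only local smoothness, only full participation, or even local smoothness together with uniform selection does not repair it.

The individual tools are standard. Completing the square in the descent inequality is the usual treatment of biased gradients [9], and summing recent increments is the usual treatment of delay [2], [4]. The simplification lies in applying each tool once. The supplementary proof of [1] was not available to us, so our comments concern its stated theorem only.

Section II describes the model, Section III states the results, Section IV gives the counterexamples, and Section V concludes. The complete proof of the main theorem is in Appendix A.

## II. System Model

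A server and $K$ devices minimize

$$F(\boldsymbol w)=\frac1K\sum_{k=1}^K F_k(\boldsymbol w),\qquad \boldsymbol w\in\mathbb R^J, \tag{1}$$

where $F_*=\inf F>-\infty$. Rounds are numbered $1,\dots,T$. The first round starts from the given initial model $\boldsymbol w_1=\boldsymbol w_0$, and $F_0=F(\boldsymbol w_0)$.

### A. Asynchronous Federated Learning

*1) Device Side:* In round $t$, a nonempty set $\mathcal K_t$ of devices delivers updates. Device $k\in\mathcal K_t$ started from $\boldsymbol x_{t,0}^k=\boldsymbol w_{t-s_t^k}$, where $s_t^k\in\{0,\dots,t-1\}$ is its staleness. For $r=0,\dots,\tau-1$, it computed

$$\boldsymbol x_{t,r+1}^k=\boldsymbol x_{t,r}^k-\eta\boldsymbol g_{t,r}^k,\qquad \boldsymbol g_{t,r}^k=\nabla F_k(\boldsymbol x_{t,r}^k,\xi_{t,r}^k). \tag{2}$$

Its update is $\Delta_t^k=-\eta\sum_r\boldsymbol g_{t,r}^k$.

*2) Server Side:* With a global step size $\lambda\in(0,1]$ and a quantizer $\mathcal Q$, the server sets

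$$\boldsymbol w_{t+1}=\boldsymbol w_t+\frac{\lambda}{|\mathcal K_t|}\sum_{k\in\mathcal K_t}\mathcal Q(\Delta_t^k). \tag{3}$$

Let the history $\mathcal H_t$ consist of everything aggregated before round $t$, together with $\mathcal K_t$ and its staleness values. As usual, mini-batches are *fresh*: given $\mathcal H_t$ and the earlier mini-batches of the same local run, $\xi_{t,r}^k$ has the sampling distribution of device $k$. The schedule may thus be random and adapt to the past, but it may not select devices according to the noise in their pending updates.

### B. Model Quantization

Device $k$ uses $q_t^k$ bits and an interval of length $\delta_{t,k}$ containing the magnitudes of the entries of $\Delta_t^k$. The interval is divided into cells of width $\ell=\delta_{t,k}/(2^{q_t^k}-1)$. Each magnitude is rounded at random to an endpoint of its cell so that its mean is preserved, and the sign is kept.

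Such a rounding has variance $p(1-p)\ell^2\le\ell^2/4$, where $p$ is the probability of rounding up. Hence, conditionally on everything preceding the rounding in round $t$,

$$\mathbb E_{\mathcal Q}\,\mathcal Q(\Delta_t^k)=\Delta_t^k,\qquad \mathbb E_{\mathcal Q}\|\mathcal Q(\Delta_t^k)-\Delta_t^k\|^2\le\frac{J\delta_{t,k}^2}{4(2^{q_t^k}-1)^2}. \tag{4}$$

Following [1], put

$$C_t=\frac1{|\mathcal K_t|}\sum_{k\in\mathcal K_t}\frac{\delta_{t,k}^2}{(2^{q_t^k}-1)^2}. \tag{5}$$

If this expression is random, $C_t$ denotes its expectation, which we take to be finite.

## III. Convergence Analysis

This section recalls the assumptions and bound of [1], and then states our theorem and its consequences.

### A. Assumptions and the Published Bound

**Assumption 1** (Smoothness). *$\nabla F$ is $L$-Lipschitz.*

**Assumption 2** (Gradient Noise). *For all $k$ and $\boldsymbol x$, $\mathbb E_\xi\nabla F_k(\boldsymbol x,\xi)=\nabla F_k(\boldsymbol x)$ and $\mathbb E_\xi\|\nabla F_k(\boldsymbol x,\xi)-\nabla F_k(\boldsymbol x)\|^2\le\sigma^2$.*

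**Assumption 3** (Second Moment). *For all $k$ and $\boldsymbol x$, $\mathbb E_\xi\|\nabla F_k(\boldsymbol x,\xi)\|^2\le G^2$.*

**Assumption 4** (Staleness). *Every $s_t^k$ is at most an integer $s=s_{\max}$.*

Write $R_T=\frac1T\sum_{t=1}^T\mathbb E\|\nabla F(\boldsymbol w_t)\|^2$, $m_t=\min(s,T-t)$, and $\beta=2L\eta\tau s$. Theorem 1 of [1] asserts that, for $\eta\le1/(2\tau L)$,

$$\begin{aligned}R_T\le{}&\frac{2(F_0-F_*)}{T\eta\tau\lambda}+2\eta\tau L\sigma^2+2\eta^2\tau^2L^2(\sigma^2+G^2)(2s^2+1)\\&+\frac{JL}{4T\eta\tau}\sum_{t=1}^T(1+\beta m_t)C_t.\end{aligned} \tag{6}$$

Assumptions 1–4 do not require the gradients of the selected devices to track $\nabla F$. We measure the discrepancy as follows.

**Definition 1** (Device Mismatch). *Let $\rho$ be the least nonnegative number such that*

$$\Big\|\nabla F(\boldsymbol w)-\frac1{|S|}\sum_{k\in S}\nabla F_k(\boldsymbol x_k)\Big\|\le\rho+\frac L{|S|}\sum_{k\in S}\|\boldsymbol w-\boldsymbol x_k\| \tag{7}$$

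*for every set $S$ that the schedule can select and all points $\boldsymbol w$ and $\boldsymbol x_k$.*

This definition imposes no restriction, since Assumptions 2 and 3 give $\rho\le2G$. If every $F_k$ is $L$-smooth, then

$$\rho=\sup_{S,\boldsymbol w}\Big\|\nabla F(\boldsymbol w)-\frac1{|S|}\sum_{k\in S}\nabla F_k(\boldsymbol w)\Big\|. \tag{8}$$

One direction follows by taking $\boldsymbol x_k=\boldsymbol w$, and the other by the triangle inequality. In particular, $\rho=0$ under any schedule when all local objectives coincide. It also vanishes for distinct $L$-smooth objectives when each selected group has mean gradient $\nabla F$.

### B. Main Result

**Theorem 1.** *In the model of Section II, let Assumptions 1–4 hold and let $\lambda\eta\le1/(2\tau L)$. Then*

$$R_T\le\frac{2(F_0-F_*)}{T\eta\tau\lambda}+2\lambda\eta\tau L\sigma^2+\frac{\lambda JL}{4T\eta\tau}\sum_{t=1}^TC_t+\big(\rho+\sqrt D\big)^2, \tag{9}$$

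*where*

$$D=(s+1)^2\eta^2\tau^2L^2G^2+\frac{(s+1)JL^2}{4T}\sum_{t=1}^Tm_tC_t. \tag{10}$$

*Proof:* The proof is given in Appendix A.

The factor $s+1$ counts the edges of a path from the current model to a point where a gradient was evaluated: at most $s$ server steps and one local run. The weight $m_t$ counts the later rounds whose paths can use server step $t$.

**Corollary 1.** *Under Assumptions 1–4, if $\rho=0$, then (6) holds for all $\eta\le1/(2\tau L)$ and $\lambda\in(0,1]$.*

*Proof:* Compare (9) with (6) term by term. We have $\lambda\le1$ and $(s+1)^2\le2(2s^2+1)$. Also, $(s+1)m_t\le2sm_t$, because $m_t=0$ when $s=0$. Thus the last term of $D$ is at most $\frac{JL}{4T\eta\tau}\sum_t\beta m_tC_t$. ∎

The same proof applies when the selected devices represent $F$ only on average. Define the selection error

$$\boldsymbol b_t=\frac1{|\mathcal K_t|}\sum_{k\in\mathcal K_t}\nabla F_k(\boldsymbol w_t)-\nabla F(\boldsymbol w_t).$$

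**Corollary 2.** *In addition to the hypotheses of Theorem 1, suppose that every $F_k$ is $L$-smooth, $\mathbb E[\boldsymbol b_t\mid\boldsymbol w_t]=0$, and $\mathbb E\|\boldsymbol b_t\|^2\le\sigma_g^2$. Then (9) holds with $0$ in place of $\rho$ and $\sigma^2+\sigma_g^2$ in place of $\sigma^2$. Consequently, (6) holds with $\sigma^2+\sigma_g^2$ in place of $\sigma^2$.*

*Proof:* The proof is given in Appendix B.

## IV. Necessity of a Correction

This section shows that (6) cannot be proved from Assumptions 1–4 alone.

**Proposition 1.** *Each of the following classes contains an instance that satisfies Assumptions 1–4 and $\eta\le1/(2\tau L)$ but violates (6):*

1. *The $F_k$ are convex and $L$-smooth, and the devices have fixed speeds.*
2. *Every device participates in every round.*
3. *The $F_k$ are convex and $L$-smooth, and, given the past, $\mathcal K_t$ is uniform among the sets of its size.*

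*Moreover, the coefficient $1$ of $\rho^2$ in (9) cannot be lowered.*

*Proof:* Take $K=2$, $J=L=\lambda=1$, $\sigma=0$, $w_1=0$, and $\eta\le1/4$. Let $\psi(w)=w^2/2$ for $|w|\le1$ and $\psi(w)=|w|-1/2$ otherwise.

Quantize each update $\Delta$ on $[0,|\Delta|]$, or on $[0,\eta]$ if $\Delta=0$, with $2^q-1\ge1/\eta$. Quantization is then exact. In each example below, $G$, $\tau$, and $s$ do not depend on $\eta$, and $C_t=O(\eta^4)$. The upper limit of the right side of (6) as $T\to\infty$ is therefore $O(\eta^2)$. It suffices to show that $\liminf_T R_T$ has larger order as $\eta\to0$.

*1) Unequal Speeds:* Fix an integer $N\ge2$ and set $\tau=1$, $F_1(w)=\psi(w-2)/N$, and $F_2(w)=\psi(w+2)$. The server takes one update per round. Device 1 is $N$ times faster, so each cycle consists of $N$ updates from device 1 and then one from device 2. Here $G=1$ and $s=N$.

On $[-1,1]$, we have $F_1'=-1/N$ and $F_2'=1$. The model therefore cycles through $0,\eta/N,\dots,\eta$, and

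$$R_T=\tfrac14(1-1/N)^2\quad\text{for all }T\text{ and }\eta.$$

For instance, $N=2$, $\eta=0.01$, $q=7$, and $T=10^4$ give $R_T=0.0625$, whereas the right side of (6) is below $0.025$.

By (8), $\rho=(1+1/N)/2$. As $T\to\infty$ and then $\eta\to0$, the right side of (9) tends to $\rho^2$. Since $R_T/\rho^2\to1$ as $N\to\infty$, the coefficient of $\rho^2$ is optimal.

*2) Full Participation:* Set $\tau=2$, $F(w)=\psi(w+2)$, $F_1(w)=\frac{4\eta}{\pi}\sin\frac{\pi w}{2\eta}$, and $F_2=2F-F_1$. We may take $G=4$ and $s=0$. Device 1 moves from $0$ to $-2\eta$ and back to $0$. Device 2 does not move, since $F_2'(0)=0$. Hence $w_t=0$ for all $t$, and $R_T=1$.

*3) Uniform Selection:* Set $\tau=1$ and $F_{1,2}(w)=\psi(w)\pm w$, so that $F=\psi$ and $G=2$. In odd rounds, select one device by a fair coin. In even rounds, select both. Then $s=1$, and both devices hold the current model at the start of each odd round.

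For odd $t$, let $\varepsilon_t=\pm1$ be the coin. If $|w_t|\le1$, then

$$w_{t+1}=(1-\eta)w_t-\eta\varepsilon_t,\qquad w_{t+2}=(1-\tfrac\eta2)w_{t+1}-\tfrac\eta2w_t.$$

By induction, all iterates stay in $[-1,1]$, where $F'(w)=w$. With $c=1-2\eta+\eta^2/2$, we get $w_{t+2}=cw_t-\eta(1-\eta/2)\varepsilon_t$. Along odd $t$, therefore,

$$\mathbb Ew_t^2\to\frac{\eta^2(1-\eta/2)^2}{1-c^2}=\frac{\eta}{4-\eta}.$$

Hence $\liminf_TR_T\ge\eta/8$. ∎

## V. Conclusion

One descent inequality and one path estimate suffice to analyze quantized asynchronous FL with bounded gradient moments and bounded staleness. They give the bound of [1] when the device mismatch vanishes. With the total variance in place of $\sigma^2$, they also give it for smooth local objectives and unbiased arrivals. Without a further condition, that bound is false and (9) takes its place. Because $\rho$ depends on which devices are selected, scheduling can create an error that no increase in bit width removes.

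## Appendix A: Proof of Theorem 1

Let $\operatorname{avg}$ denote the mean over $k\in\mathcal K_t$ and $0\le r<\tau$. Put $h=\lambda\eta\tau$, $\boldsymbol u_t=\boldsymbol w_{t+1}-\boldsymbol w_t$, $\nabla_t=\nabla F(\boldsymbol w_t)$, and

$$\boldsymbol g_t=\operatorname{avg}\boldsymbol g_{t,r}^k,\qquad \boldsymbol v_t=\operatorname{avg}\nabla F_k(\boldsymbol x_{t,r}^k),\qquad d_t=\operatorname{avg}\|\boldsymbol w_t-\boldsymbol x_{t,r}^k\|.$$

We have

$$\mathbb E\langle\nabla_t,\boldsymbol g_t-\boldsymbol v_t\rangle=0,\qquad \mathbb E\|\boldsymbol g_t-\boldsymbol v_t\|^2\le\sigma^2,\qquad \|\nabla_t-\boldsymbol v_t\|\le\rho+Ld_t. \tag{11}$$

The first two relations follow from Assumption 2 and Jensen's inequality, conditionally on $\mathcal H_t$. The third is (7) averaged over $r$.

By (3) and (4), $\boldsymbol u_t$ equals $-h\boldsymbol g_t$ plus a conditionally centered rounding error. Applying Jensen's inequality to that error gives

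$$\mathbb E\langle\nabla_t,\boldsymbol u_t\rangle=-h\,\mathbb E\langle\nabla_t,\boldsymbol v_t\rangle,\qquad \mathbb E\|\boldsymbol u_t\|^2\le h^2\,\mathbb E\|\boldsymbol g_t\|^2+\frac{\lambda^2J}4C_t. \tag{12}$$

*1) Descent:* Assumption 1 gives the standard inequality $F(\boldsymbol w_{t+1})-F(\boldsymbol w_t)\le\langle\nabla_t,\boldsymbol u_t\rangle+\frac L2\|\boldsymbol u_t\|^2$ [10, Lemma 1.2.3]. Insert (12), and use $\mathbb E\|\boldsymbol g_t\|^2\le2\mathbb E\|\boldsymbol v_t\|^2+2\sigma^2$ and $2hL\le1$:

$$\begin{aligned}\frac2h\mathbb E[F(\boldsymbol w_{t+1})-F(\boldsymbol w_t)]&\le\mathbb E\big[\|\boldsymbol v_t\|^2-2\langle\nabla_t,\boldsymbol v_t\rangle\big]+2hL\sigma^2+\frac{\lambda JL}{4\eta\tau}C_t\\&=\mathbb E\|\nabla_t-\boldsymbol v_t\|^2-\mathbb E\|\nabla_t\|^2+2hL\sigma^2+\frac{\lambda JL}{4\eta\tau}C_t.\end{aligned} \tag{13}$$

*2) Path:* Travel from $\boldsymbol w_t$ back to $\boldsymbol w_{t-s_t^k}$, and then along the local run to $\boldsymbol x_{t,r}^k$. With $I_t=\{j\ge1:t-s\le j<t\}$, the triangle inequality gives

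$$d_t\le\sum_{j\in I_t}\|\boldsymbol u_j\|+\eta\tau\operatorname{avg}\|\boldsymbol g_{t,r}^k\|.$$

The right side has at most $s+1$ terms. By Assumption 3, Jensen's inequality, and (12), the last term has second moment at most $\eta^2\tau^2G^2$, and term $j$ has second moment at most $\eta^2\tau^2G^2+JC_j/4$. The Cauchy–Schwarz inequality yields

$$\mathbb Ed_t^2\le(s+1)^2\eta^2\tau^2G^2+\frac{(s+1)J}4\sum_{j\in I_t}C_j.$$

Each $j$ belongs to exactly $m_j$ of the sets $I_1,\dots,I_T$, so $\frac1T\sum_tL^2\,\mathbb Ed_t^2\le D$. By (11) and Minkowski's inequality,

$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla_t-\boldsymbol v_t\|^2\le\big(\rho+\sqrt D\big)^2. \tag{14}$$

Now average (13) over $t$. Its left side telescopes to at least $-2(F_0-F_*)/(hT)$, and substituting (14) gives (9). ∎

## Appendix B: Proof of Corollary 2

Appendix A uses $\boldsymbol v_t$ only through (11). Replace it by $\boldsymbol v_t'=\boldsymbol v_t-\boldsymbol b_t$. The first relation in (11) persists because $\mathbb E[\boldsymbol b_t\mid\boldsymbol w_t]=0$. Since $\boldsymbol b_t$ is determined by $\mathcal H_t$ and $\mathbb E[\boldsymbol g_t-\boldsymbol v_t\mid\mathcal H_t]=0$,

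$$\mathbb E\|\boldsymbol g_t-\boldsymbol v_t'\|^2=\mathbb E\|\boldsymbol g_t-\boldsymbol v_t\|^2+\mathbb E\|\boldsymbol b_t\|^2\le\sigma^2+\sigma_g^2.$$

Finally, $\nabla_t-\boldsymbol v_t'=\operatorname{avg}[\nabla F_k(\boldsymbol w_t)-\nabla F_k(\boldsymbol x_{t,r}^k)]$ has norm at most $Ld_t$. Thus (11), and hence (9), holds with the stated replacements. The comparison in Corollary 1 then gives the claim about (6). ∎

## References

[1] X. Li, Y. Gao, F. Liang, and C. F. Chiasserini, "Adaptive quantization and device scheduling for asynchronous federated learning over resource-constrained wireless networks," *IEEE Trans. Mobile Comput.*, 2026, accepted manuscript.

[2] J. Nguyen, K. Malik, H. Zhan, A. Yousefpour, M. Rabbat, M. Malek, and D. Huba, "Federated learning with buffered asynchronous aggregation," in *Proc. AISTATS*, 2022.

[3] H. Mania, X. Pan, D. Papailiopoulos, B. Recht, K. Ramchandran, and M. I. Jordan, "Perturbed iterate analysis for asynchronous stochastic optimization," *SIAM J. Optim.*, vol. 27, no. 4, pp. 2202–2229, 2017.

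[4] M. T. Toghani and C. A. Uribe, "Unbounded gradients in federated learning with buffered asynchronous aggregation," 2022, *arXiv:2210.01161*.

[5] T. Ortega and H. Jafarkhani, "Quantized and asynchronous federated learning," *IEEE Trans. Commun.*, vol. 73, no. 4, pp. 2361–2374, 2025.

[6] H. Yang, X. Zhang, P. Khanduri, and J. Liu, "Anarchic federated learning," in *Proc. ICML*, 2022.

[7] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," in *Proc. NeurIPS*, 2022.

[8] A. Mahran, A. Maranjyan, and P. Richtárik, "Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity," 2026, *arXiv:2605.13434*.

[9] A. Ajalloeian and S. U. Stich, "On the convergence of SGD with biased gradients," 2020, *arXiv:2008.00051*.

[10] Y. Nesterov, *Lectures on Convex Optimization*, 2nd ed. Cham, Switzerland: Springer, 2018.
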